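\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathrm D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\epsilon}

\title{Gradient Descent Stays in the Spectral Norm Ball:\\
Training Deep Smooth Networks with Nearly as Few Parameters as Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent (GD) on deep networks with smooth activations whose width $m$ is far below the number of samples $n$. Banerjee, Cisneros-Velarde, Zhu and Belkin analyzed deep networks on a layerwise spectral norm ball, assuming that the iterates stay in it. We prove that GD stays in such a ball and converges geometrically to zero loss at width $m\asymp n^{a}$, for every $a\in(1/2,1)$. The number of parameters can therefore be any power of $n$ above the first, which is the optimal exponent. All hidden layers are trained, with no projection, clipping or enlargement of the output scale. The result covers every fixed depth, odd activations such as $\tanh$, random spherical inputs of dimension proportional to $m$, and bounded labels with any conditional distribution. The model has zero initial output, a mean-subtracted last hidden layer and a linear skip connection. The main step is a bound of order $\sqrt n/m$ on the residual-weighted Hessian, for which bounding each sample separately gives $n/\sqrt m$.
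\end{abstract}

\section{Introduction}

Most convergence proofs for GD on deep networks show that the neural tangent kernel (NTK) \cite{JGH} is positive definite at initialization, and that the weights remain in a Euclidean ball on which the kernel hardly changes \cite{DLLWZ,LZB22}. For a smooth network of width $m$, the Hessian of the predictor has norm about $m^{-1/2}$ \cite{LZB20}, which controls gradients up to a Euclidean distance of order $\sqrt m$. Fitting $n$ noisy labels with a bounded kernel takes a distance of order $\sqrt n$. The argument thus cannot go below $m\approx n$, or $n^2$ parameters, unless the output is multiplied by a factor that grows with $n$.

Banerjee et al.\ \cite{BCZB} replaced the Euclidean ball by a layerwise spectral norm ball of radius up to $\sqrt m$. This set reaches Euclidean distance of order $m$, so it has room for $n\approx m^2$ samples. Their convergence theorem assumes that the iterates remain in it (their Assumption A4.2). GD has no built-in reason to comply: a displacement of length $\sqrt n$ fits in the ball only if it is spread over at least about $n/m$ singular directions. We ask: \emph{does GD spread its updates by itself, and so train a deep network with about as many parameters as samples?}

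For the model of Section~\ref{sec:setup} the answer is yes, and it rests on two contributions. First, we bound the Jacobian and the residual-weighted Hessian at every random parameter that depends on the initialization in a Lipschitz way and respects the symmetries of the neurons (Section~\ref{sec:bounds}). The parameter may depend arbitrarily on the data. Second, we use these bounds to construct an approximation of the whole GD trajectory with the same two properties (Section~\ref{sec:opt}). For $n=m^{2-2\delta}$ it follows that GD converges geometrically while each layer moves by at most $m^{1/2-\delta+o(1)}$ in spectral norm.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conc} concludes. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Global convergence for deep networks was first proved at widths that are large powers of $n$ \cite{DLLWZ,ALS}. One layer of width linear in $n$ suffices when the initial scales are chosen for the purpose \cite{NM,N21}, and nearly linear width suffices for a nonsingular NTK at initialization \cite{BCZB23}. Tsipory et al.\ \cite{TGHSS} avoid confinement near initialization by using Langevin dynamics, at width $\tilde\Omega(n^2)$. For two layers, Oymak and Soltanolkotabi \cite{OS} need order $n^2$ parameters. Nearly linear parameter counts are known for linearized or rescaled two-layer models \cite{Dan,MZ}.

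The closest result is that of Bombari, Amani and Mondelli \cite{BAM}. They show that the NTK of a deep smooth network is nonsingular at initialization with $n\,\mathrm{polylog}(n)$ parameters, for more general inputs and activations than ours. For training, they zero the initial output and multiply the variance of the last layer by a factor that grows with $n$ and the widths. This forces the weights to stay close to their initial values, as in \cite{COB}. To our knowledge, no earlier result gives convergence of unconstrained GD for deep networks of fixed depth and sublinear width without such a factor.

Several of our tools are borrowed. Iterating a concentration inequality through higher derivatives follows \cite{AW,RT}. Lemma~\ref{lem:static} is an isoperimetry and covering argument in the style of \cite{BS}. The orientation argument in Lemma~\ref{lem:pieces} is from \cite{MS}, and expansions over index partitions are standard for permutation invariant matrices \cite{Male}. Our local vectors resemble the tensor programs of \cite{Yang}. The harmonic expansion of the initial kernel is used as in \cite{GMMM}.

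\section{Problem Setup: Deep Networks of Sublinear Width}\label{sec:setup}

Fix a depth $L\ge2$. Put $m_0=d$, $m_1=\dots=m_L=m$ and $P=I-\one\one^\top/m$. For $\theta=(W^{(1)},\dots,W^{(L)})$ with $W^{(l)}\in\R^{m_l\times m_{l-1}}$, define
\[
\alpha^{(0)}=x,\qquad z^{(l)}=A^{(l)}\alpha^{(l-1)},\qquad \alpha^{(l)}=\phi(z^{(l)}),\qquad f(\theta;x)=\frac{\one^\top\alpha^{(L)}}{\sqrt m},
\]
where $A^{(l)}=W^{(l)}/\sqrt{m_{l-1}}$ for $l<L$ and $A^{(L)}=PW^{(L)}/\sqrt m$. With $\hat x=x/\sqrt d$ and $w\in\R^d$, the predictor is
\[
x\mapsto f(\theta;x)-f(\theta_0;x)+w^\top\hat x .
\]

We write $\|\cdot\|$ for the Euclidean norm of a vector (including $\theta$) and the spectral norm of a matrix. The matrix with rows $\xi_1,\dots,\xi_n$ is $[\xi_i]$. Given data $(x_i,y_i)_{i\le n}$, let
\[
f_i=f(\,\cdot\,;x_i),\qquad F=(f_i)_{i\le n},\qquad J=[\nabla f_i],\qquad Z=[\hat x_i].
\]
The residual is $r=F(\theta)-F(\theta_0)+Zw-y$ and the loss is $\cL=\frac12\|r\|^2$. Gradient descent is
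\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta J(\theta_t)^\top r_t,\qquad w_{t+1}=w_t-\eta Z^\top r_t,\qquad w_0=0 .
\end{equation}

\begin{defn}[Stochastic domination]
We write $Y\prec Y'$ if, for all $\zeta,N>0$ and all large enough $m$, $\Pr(|Y|>m^\zeta Y')\le m^{-N}$.
\end{defn}

\begin{asmp}[Activation]\label{a:act}
The function $\phi$ is odd, infinitely differentiable and not linear. Each of its derivatives of order at least one is bounded.
\end{asmp}

\begin{asmp}[Initialization and inputs]\label{a:init}
The entries of $\theta_0$ are i.i.d.\ $\mathcal N(0,\sigma_0^2)$ and independent of the data. The $x_i$ are i.i.d.\ uniform on the sphere of radius $\sqrt d$, and $m/\Lambda\le d\le\Lambda m$. Here $\sigma_0>0$ and $\Lambda\ge2$ are arbitrary constants.
\end{asmp}

\begin{asmp}[Sample size]\label{a:n}
For a constant $\delta\in(0,1/4]$, we have $m^{1+2\delta}\le n\le m^{2-2\delta}$. We put $\eps=m^{-\delta}$.
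\end{asmp}

\begin{asmp}[Labels]\label{a:y}
$\|y\|_\infty\le1$ and $\max_i\big|\frac1n\sum_jy_j\langle x_i,x_j\rangle\big|\prec\eps\sqrt m$.
\end{asmp}

\begin{remark}[\textbf{Labels}]
Assumption~\ref{a:y} holds whenever the pairs $(x_i,y_i)$ are independent and $|y_i|\le1$. It thus allows every target function and every noise model, including random labels. Indeed, $\sum_{j\ne i}y_jx_j$ is independent of $x_i$ and has norm $\prec n$ by Lemma~\ref{lem:data}(a), so the maximum is $\prec1$. By the same lemma, labels chosen adversarially after seeing all the inputs are covered if $\|y\|_\infty\le\eps$.
\end{remark}

\begin{remark}[\textbf{The model}]
The scaling is the usual NTK scaling, with the readout fixed at $\one$. (In \cite{BCZB} the readout is initialized with unit norm.) Subtracting the initial output is common \cite{COB}. The matrix $P$ is the mean subtraction of layer normalization, and it makes the backpropagated signals centered. The skip connection removes the linear part of the residual, which appears in Theorem~\ref{th:H}. The proof uses all three features.
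\end{remark}

\section{Spectral Norms of the Jacobian and the Hessian}\label{sec:bounds}

Let $\mathfrak G$ be the group of maps $W^{(l)}\mapsto R_lW^{(l)}R_{l-1}^\top$, where $R_0=I$, the matrices $R_1,\dots,R_{L-1}$ are signed permutations, and $R_L$ is a permutation. It preserves $f$ and the law of $\theta_0$. Let $\cF$ be a $\sigma$-field that contains the data and is independent of $\theta_0$. Let $\D$ denote the derivative with respect to $\theta_0$.

\begin{defn}[Admissible parameters]
A function of $\theta_0$, possibly also depending on $\cF$, is \emph{tame} if it is $C^1$ and both it and its derivative are bounded by a fixed polynomial in $m$, $\|\theta_0\|$ and the norms of any auxiliary Gaussian vectors. A parameter $\theta=\theta(\theta_0)$ is \emph{admissible} if it is tame, commutes with the action of $\mathfrak G$, and satisfies $\|\D\theta\|\prec1$.
\end{defn}

The initialization is admissible, and so are linear combinations of admissible parameters whose coefficients have absolute sum $\prec1$. We write $\partial_U$ for the derivative in direction $U$.

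\begin{theo}[\textbf{Jacobian bound}]\label{th:J}
Suppose Assumptions~\ref{a:act} and \ref{a:init} hold and $m\le n\le m^2$. If $\theta$ and $U$ are admissible, then $\|J(\theta)\|\prec1$ and $\|\partial_UJ(\theta)\|\prec1$.
\end{theo}

\begin{theo}[\textbf{Hessian bound}]\label{th:H}
Suppose Assumptions~\ref{a:act}--\ref{a:n} hold. Let $\theta$ be admissible, and let $c=c(\theta_0)\in\R^n$ be tame and $\mathfrak G$-invariant. Suppose that, for a deterministic $\nu\ge\eps$,
\[
\|\D c\|\prec1,\qquad\|c\|\prec\sqrt n,\qquad\|c\|_\infty\prec\eps\sqrt m,\qquad\|Z^\top c\|\prec\nu m .
\]
Then $\big\|\sum_ic_i\nabla^2f_i(\theta)\big\|\prec\nu$.
\end{theo}

\begin{prop}[\textbf{Initial kernel}]\label{pr:K}
Under Assumptions~\ref{a:act}--\ref{a:n}, the number $\lambda=\E\|\nabla f_1(\theta_0)\|^2$ lies between two positive constants for large $m$, and $\|J(\theta_0)J(\theta_0)^\top-\lambda I\|\prec\eps$.
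\end{prop}

\begin{remark}[\textbf{Comparison with per-sample bounds}]
Take $n=m^{2-2\delta}$ and $\nu=\eps=\sqrt n/m$. Summing bounds of the form $\|\nabla^2f_i\|\lesssim m^{-1/2}$ \cite{LZB20,BCZB} gives $n/\sqrt m$, so Theorem~\ref{th:H} gains a factor $\sqrt{nm}$. In Theorem~\ref{th:J}, the direction $U$ can have Euclidean length of order $m$.
\end{remark}

\begin{proof}[Proof sketch]
Gaussian concentration bounds a matrix by its mean and by its derivative. Repeating this step leads to $\sum_ic_i\nabla^kf_i$ for increasing $k$. For large $k$, the summands contain so many nearly orthogonal vector factors that an elementary estimate suffices. The means that arise on the way are $\mathfrak G$-invariant tensors. They reduce to finitely many scalar functions of the input, which we control uniformly using the randomness of the data. See Appendix~\ref{app:A}.
\end{proof}

\section{Optimization Guarantees in the Spectral Norm Ball}\label{sec:opt}

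\begin{theo}[\textbf{Global convergence of GD}]\label{th:main}
Suppose Assumptions~\ref{a:act}--\ref{a:y} hold, and let $m^{-\Lambda}\le\eta\le d/(2n)$. For all $\zeta,N>0$ and all large enough $m$, the following hold with probability at least $1-m^{-N}$.
\begin{enumerate}
\item[(i)] For all $t\ge0$, $\ \cL(\theta_t,w_t)\le(1-\eta\lambda/2)^{2t}\,\cL(\theta_0,w_0)$.
\item[(ii)] For all $t\ge0$ and $l\le L$, $\ \|W^{(l)}_t-W^{(l)}_0\|\le m^{1/2-\delta+\zeta}$.
\item[(iii)] The iterates converge to an interpolating solution, and $\|\theta_\infty-\theta_0\|\ge C^{-1}\min_w\|y-Zw\|$ for a constant $C$.
\end{enumerate}
\end{theo}

\begin{remark}[\textbf{Number of parameters}]
The model has $p\asymp m^2$ parameters, so $p\asymp n^{1/(1-\delta)}$ suffices for arbitrarily small $\delta$. If $p<n$, the label vectors that the model can fit have Lebesgue measure zero. With $\eta=d/(2n)$, the loss halves every $O(n/d)$ steps.
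\end{remark}

\begin{remark}[\textbf{The radius}]
For random sign labels, (iii) shows that the weights move a Euclidean distance of order at least $\sqrt n$, far beyond $\sqrt m$. Some layer then moves by order at least $\sqrt{n/m}$ in spectral norm. So the exponent in (ii) is exact when $n\asymp m^{2-2\delta}$.
\end{remark}

\begin{proof}[Proof sketch]
We write the trajectory as the fixed point of a map on paths. The results of Section~\ref{sec:bounds} show that this map preserves a class of paths for which $(\theta_t-\theta_0)/\eps$ is admissible, and that it contracts by a power of $m$ on this class. After a bounded number of iterations, the path solves the GD recursion up to an arbitrarily small inverse polynomial error. GD then follows it. See Appendix~\ref{app:B}.
\end{proof}

\section{Conclusions}\label{sec:conc}

For the networks studied here, confinement to a layerwise spectral norm ball follows from the dynamics, and GD interpolates with a nearly minimal number of parameters. The tangent kernel stays close to its initial value, so the result concerns optimization and does not establish feature learning. We have not tracked the dependence on depth. It remains open to reach $O(n)$ parameters, to train the readout, and to remove the oddness assumption or the three architectural features.

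\begin{thebibliography}{99}\small
\bibitem{AW} R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{ALS} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem{BCZB} A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Restricted strong convexity of deep learning models with smooth activations. arXiv:2209.15106, 2022.
\bibitem{BCZB23} A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Neural tangent kernel at initialization: linear width suffices. \emph{UAI}, 2023.
\bibitem{BAM} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{BS} S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
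\bibitem{COB} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{Dan} A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. \emph{NeurIPS}, 2020.
\bibitem{DLLWZ} S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML}, 2019.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 2021.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{LZB20} C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
\bibitem{LZB22} C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl. Comput. Harmon. Anal.}, 2022.
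\bibitem{Male} C. Male. Traffic distributions and independence. \emph{Mem. Amer. Math. Soc.}, 2020.
\bibitem{MS} J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 2012.
\bibitem{MZ} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. \emph{Ann. Statist.}, 2022.
\bibitem{N21} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. \emph{ICML}, 2021.
\bibitem{NM} Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.
\bibitem{OS} S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{RT} G. Rajendran, M. Tulsiani. Concentration of polynomial random matrices via Efron--Stein inequalities. \emph{SODA}, 2023.
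\bibitem{Sch} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 1942.
\bibitem{Tro} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{TGHSS} M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Yang} G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.
\end{thebibliography}

\appendix

\section{Spectral Norms of the Jacobian and the Hessian}\label{app:A}

Up to the end of the proof of Theorem~\ref{th:J}, we use only Assumptions~\ref{a:act} and \ref{a:init} and the condition $m\le n\le m^2$.

\subsection{Preliminaries}

Constants $C$ may depend on $L,\phi,\sigma_0,\Lambda$ and the fixed expression under discussion. The symbol $\E$ denotes expectation conditional on $\cF$, while $\prec$ refers to the joint law.

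The variables that we estimate are bounded by polynomials in $m$ and in norms of Gaussian vectors. For such a variable $Y$ and a deterministic $a\ge m^{-C}$, the relation $Y\prec a$ holds if and only if $\|Y\|_{L^q}\le m^\zeta a$ for all $q,\zeta$ and large $m$. Hence $\prec$ is preserved by conditional expectations, by sums and integrals of uniform families, and by maxima over polynomially many indices. Every estimate below is uniform over families that satisfy its hypotheses uniformly.

We use the operator Cauchy--Schwarz inequality and Schur's inequality for Hadamard products:
\begin{gather}
\Big\|\sum_iM_iN_i\Big\|\le\Big\|\sum_iM_iM_i^\top\Big\|^{1/2}\Big\|\sum_iN_i^\top N_i\Big\|^{1/2},\label{eq:cs}\\
\|[\xi_i\otimes\xi_i']\|\le\|[\xi_i]\|\,\max_i\|\xi'_i\| .\label{eq:schur}
\end{gather}
Tensors inside $[\,\cdot\,]$ are regarded as vectors. For a matrix-valued function $M$ with partial derivatives $\partial_aM$, put
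\[
v(M)^2=\max\Big\{\Big\|\sum_a\partial_aM\,\partial_aM^\top\Big\|,\ \Big\|\sum_a\partial_aM^\top\partial_aM\Big\|\Big\}.
\]
The chain rule gives $v(M\circ\psi)\le\|\D\psi\|\,v(M)$.

\begin{lemm}\label{lem:conc}
Let $M$ be a tame matrix function of a standard Gaussian vector, with dimensions at most $m^C$. If $v(M)\prec a$, then $\|M-\E M\|\prec a$.
\end{lemm}
\begin{proof}
Pisier's inequality \cite{Pis} states that $\E\|M-\E M\|^q\le(\pi/2)^q\,\E\|\sum_ag_a\partial_aM\|^q$, where the $g_a$ are new independent standard Gaussians. Given the derivatives, the norm of this series exceeds $t$ with probability at most $2m^C\exp(-t^2/(2v(M)^2))$ \cite[Theorem 4.1.1]{Tro}. So the right side is at most $C_q(\log m)^{q/2}\,\E v(M)^q$.
\end{proof}

\begin{lemm}[Inputs]\label{lem:data}
Let $G=ZZ^\top$.
\begin{enumerate}
\item[(a)] $\|\frac dnZ^\top Z-I\|\le C\sqrt{d/n}$ with probability at least $1-2e^{-d}$.
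\item[(b)] $\sup_{a\neq0}\|[a_i\hat x_i]\|\big/(\|a\|_\infty+\|a\|/\sqrt m)\prec1$.
\item[(c)] $\|[\hat x_i^{\otimes2}-I/d]\|\prec1$.
\item[(d)] The entrywise cube satisfies $\|G^{\circ3}-I\|\prec n/m^2$. Hence $\|[\hat x_i^{\otimes k}]\|\prec1$ for $k\ge3$.
\end{enumerate}
\end{lemm}
\begin{proof}
Part (a) is \cite[Theorem 4.6.1]{Ver}. That theorem and a union bound also give
\[
\Big\|\sum_{i\in\cI}\hat x_i\hat x_i^\top\Big\|\le C\Big(1+\frac{|\cI|\log n}d\Big)\quad\text{for all }\cI\subset\{1,\dots,n\},
\]
with probability at least $1-Ce^{-d}$. Integrating over the level sets of $(a_i^2)$ gives (b).

The vectors in (c) are independent, have norm at most one, and have second moment matrix of norm at most $2/d^2$. So (c) follows from the matrix Chernoff bound \cite[Theorem 5.1.1]{Tro}.

For (d), write $\hat x_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian. Put $t_{ij}=\langle g_i,g_j\rangle/d\prec m^{-1/2}$ for $i\ne j$, and $t_{ii}=0$. The matrix $M=(t_{ij}^3)$ is centered, and it equals $G^{\circ3}-I$ up to diagonal factors that are $\prec1$ together with their inverses. For all unit $u$,
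\[
\|\nabla(Mu)_i\|^2=\frac9{d^2}\Big(\Big\|\sum_ju_jt_{ij}^2g_j\Big\|^2+\|g_i\|^2\sum_ju_j^2t_{ij}^4\Big)\le\frac{18}{d^2}\|[g_j]\|^2\max_jt_{ij}^4\prec\frac n{m^4}.
\]
Summing over $i$ gives $v(M)\prec n/m^2$. Apply Lemma~\ref{lem:conc}, and then \eqref{eq:schur}.
\end{proof}

\subsection{Local vectors}

A \emph{probe} is a standard Gaussian vector in $\R^m$, independent of $\theta_0$ and $\cF$, that is assigned to one level $l\in\{1,\dots,L\}$. A \emph{local vector} is given by a fixed finite expression. The expression starts from $z^{(1)}=A^{(1)}x$, copies of $\one$ and probes, and it uses the following operations:
\begin{itemize}
\item the entrywise product of two vectors of the same level;
\item entrywise application of $\phi$ or one of its derivatives;
\item multiplication by $A^{(l)}$ or $A^{(l)\top}$ between levels $l-1$ and $l$, for $l\ge2$, or by $P$ at level $L$.
\end{itemize}
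Every local vector is an even or an odd function of $x$.

\begin{lemm}\label{lem:local}
If $\theta$ is admissible, then $\|W^{(l)}\|\prec\sqrt m$ for all $l$. Every local vector $u$, evaluated at $x_i$, satisfies $\|u\|_\infty\prec1$, and its derivative with respect to $\theta_0$ and the probes has norm $\prec1$. This also holds when the matrices in the expression come from several admissible parameters.
\end{lemm}
\begin{proof}
Given $\cF$, the law of $\theta$ is $\mathfrak G$-invariant. As $L\ge2$, sign changes show that $\E W^{(l)}=0$. Also $v(W^{(l)})\le C\sqrt m\,\|\D\theta\|$, so Lemma~\ref{lem:conc} gives the first claim.

For the rest, use induction on the expression. The derivative bound follows from the product rule: for matrix multiplication, $\|(\delta A)u\|\le C\|\delta W\|_F\|u\|_\infty$. Entrywise operations preserve the bound on $\|u\|_\infty$. If $u$ is $z^{(1)}$ or results from a matrix multiplication, then $\|u\|\prec\sqrt m$. Its coordinates are exchangeable given $\cF$, so $|\E u_j|\le\E\|u\|/\sqrt m\prec1$. Lemma~\ref{lem:conc} gives $|u_j-\E u_j|\prec1$.
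\end{proof}

A \emph{local scalar} is a finite product of averages $\one^\top u/m$ of local vectors.

\begin{lemm}\label{lem:static}
Let $\gamma$ be a local scalar at an admissible parameter. Then $\gamma(x_i)=\bar\gamma+\tilde\gamma_i$, where $|\bar\gamma|\prec1$, $\|\tilde\gamma\|_\infty\prec1$ and $\|\tilde\gamma\|\prec\sqrt m$. If $\gamma$ is odd in $x$, then $\bar\gamma=0$.
\end{lemm}
\begin{proof}
Let $\bar\gamma$ be zero in the odd case and the sample mean otherwise. By Lemma~\ref{lem:local}, only the bound on $\|\tilde\gamma\|$ needs proof.

Fix a small $\zeta>0$ and put $B=m^\zeta$. Let $\vartheta$ list the matrices $A^{(l)}$ and the probes. Call $(\vartheta,x)$ \emph{$B$-regular} if all $\|A^{(l)}\|\le B$ and every vector in the expression for $\gamma$ has entries bounded by $B$. By Lemma~\ref{lem:local}, all $(\vartheta,x_i)$ are $B$-regular outside an event of probability $O(m^{-N})$, for every $N$.

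Take a Euclidean $m^{-3}$-net of $\{\|\vartheta\|\le m^2\}$ with $\exp(Cm^2\log m)$ points. Induction on the expression shows that replacing $\vartheta$ by a nearest net point $\vartheta'$ changes each vector by at most $CB^Cm^{-5/2}$. For small $\zeta$, the pairs $(\vartheta',x_i)$ are therefore $2B$-regular, and $\gamma(x_i)$ changes by at most $1/m$.

Now fix $\vartheta'$. The same induction shows that $\gamma$ is $CB^Cm^{-1/2}$-Lipschitz on the symmetric set of $x$ for which $(\vartheta',x)$ is $2B$-regular. Extend it to a function $\gamma'$ on the sphere with the same Lipschitz constant. If $\gamma$ is odd, replace $\gamma'$ by its odd part. Let $\mu$ be the spherical mean of $\gamma'$, which is zero in the odd case. By concentration on the sphere, the variables $\gamma'(x_i)-\mu$ are independent and sub-Gaussian, and
\[
\Pr\Big(\sum_i(\gamma'(x_i)-\mu)^2>CB^C\,\frac{n+t}m\Big)\le e^{-t}.
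\]
Take $t=m^2\log^2m$ and a union bound over the net. The sample mean minimizes the sum of squared deviations, and $\zeta$ is arbitrary, so the claim follows.
\end{proof}

\subsection{Higher derivatives as trees}

Define the \emph{layer vectors}
\[
h^{(l)}=\frac{\alpha^{(l)}}{\sqrt{m_l}}\ \ (l<L),\qquad b^{(L)}=\frac{P\phi'(z^{(L)})}{\sqrt m},\qquad b^{(l)}=\phi'(z^{(l)})\circ A^{(l+1)\top}b^{(l+1)} .
\]
Then $\nabla_{W^{(l)}}f=b^{(l)}h^{(l-1)\top}$. Apart from $h^{(0)}=\hat x$, each layer vector is $m^{-1/2}$ times a local vector.

For $k\ge1$, the derivative $\nabla^kf[V_1,\dots,V_k]$ is a sum of boundedly many \emph{terms}, each described by a rooted tree as follows.
\begin{itemize}
\item The root has level $L$. The children of a vertex of level $l$ have level $l-1$.
\item Exactly $k$ edges are marked, by $1,\dots,k$. Every edge above a childless vertex is marked.
\item A vertex of level $0$ has value $x$. A vertex of level $l\ge1$ with $s$ children has value $\phi^{(s)}(z^{(l)})\circ u_1\circ\dots\circ u_s$. Here $u_j$ is $A^{(l)}$ times the value of the $j$th child, with $W^{(l)}$ replaced by $V_a^{(l)}$ if the edge has mark $a$.
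\item The term is $m^{-1/2}\one^\top$ times the value of the root.
\end{itemize}
This follows by induction: a further derivative either marks an unmarked edge, or attaches to a vertex a new descending path that ends in a marked edge. Since $\phi^{(s)}$ has parity $(-1)^{s+1}$, each term is odd in $x$.

Each direction $V_a$ has a row index and a column index. Call these \emph{slots}, and place them at the two ends of the marked edge. A slot of level $L$ is attached through an extra edge that carries $P$. Deleting the marked edges leaves $k+1$ components. Each defines a tensor in its slots. Multiply that tensor by the factor $m_{l-1}^{-1/2}$ of the marked edge above it, or by $m^{-1/2}$ for the root component, and call the result a \emph{piece}.

A term is the tensor product of its pieces, and the marked edges join the pieces into a tree. The leaves of that tree are the pieces with one slot. They are layer vectors: a childless vertex gives some $h^{(l)}$, and a root piece with one slot is some $b^{(l)}$. There are at least $\max(2,k/L)$ of them, because every marked edge lies on a path of length at most $L$ from the root to a childless vertex. The copies of $\hat x$ are called \emph{input pieces}, and the other pieces are \emph{hidden}.

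A \emph{flattening} assigns each of the $k$ directions to the left or the right, using both sides. It turns the term into a matrix. A piece is \emph{split} if it has slots on both sides.

\begin{lemm}\label{lem:pieces}
At an admissible parameter and an input $x_i$, every piece has Frobenius norm $\prec1$, and every split piece has spectral norm $\prec m^{-1/2}$. Every flattening has a split piece. If it has only one, then each side contains a piece with one slot.
\end{lemm}
\begin{proof}
A hidden piece is a tree with local vectors on its vertices and matrices of norm $\prec1$ on its edges. Absorb leaves without slots into the local vectors of their neighbors until none remain.

Suppose the piece is split. Orient a path from a left slot to a right slot. Join each other slot to the oriented part by a path, directed toward that part for a left slot and away from it for a right slot. Each vertex now has an incoming and an outgoing edge or slot. The unnormalized piece is therefore a composition of edge matrices and of vertex maps
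\[
\sum_ju_j\,e_j^{\otimes s}(e_j^{\otimes s'})^\top,\qquad s,s'\ge1,
\]
each tensored with an identity. A vertex map has norm $\|u\|_\infty\prec1$. This proves the spectral bound. Separating one slot from the others gives a matrix of rank at most $m$, so the same argument gives the Frobenius bound. For a piece with one slot that bound is immediate.

The tree of pieces is connected and has edges of both sides, so some piece is split. If only one is, follow a left or a right edge away from it until reaching a leaf.
\end{proof}

\subsection{Sums over the samples}

\begin{lemm}\label{lem:gram}
Let $\theta$ be admissible. Let $a\in\R^n$ be $\cF$-measurable with $\|a\|_\infty\prec1$ and $\|a\|\prec\sqrt m$. A subscript $i$ denotes evaluation at $x_i$.
\begin{enumerate}
\item[(a)] $\|[a_i\xi_i]\|\prec1$ for each layer vector $\xi$.
\item[(b)] $\|[\xi^1_i\otimes\xi^2_i\otimes\xi^3_i\otimes\xi^4_i]\|\prec1$ for any four layer vectors.
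\item[(c)] Let $\cT$ be a flattened term, possibly with some left one-slot pieces omitted. Then $\|\sum_ia_i^2\cT_i^\top\cT_i\|\prec1/m$. In particular, $\|\sum_i\cT_i^\top\cT_i\|\prec n/m^2$.
\end{enumerate}
\end{lemm}
\begin{proof}
By rescaling, assume $\|a\|_\infty\le1$ and $\|a\|\le\sqrt m$.

(a) Use induction along the order $h^{(0)},\dots,h^{(L-1)},b^{(L)},\dots,b^{(1)}$. The first case is Lemma~\ref{lem:data}(b). In the other cases $\E\xi_i=0$. For $b^{(L)}$ this holds because its coordinates are exchangeable and sum to zero, and otherwise it holds by sign symmetry. We apply Lemma~\ref{lem:conc}.

One of the two variances is $\sup_{\|q\|=1}\sum_ia_i^2\|\D\langle q,\xi_i\rangle\|^2$. It is $\prec\|a\|^2/m\le1$ by Lemma~\ref{lem:local}. The other is at most $\|\D\theta\|^2\,\|[a_i\nabla\xi_i]\|^2$. The derivative of $\xi$ in direction $V$ is a bounded sum of expressions $QV^{(k)}h^{(k-1)}$ and $QV^{(k)\top}b^{(k)}$. Here $Q$ is $m^{-1/2}$ times a product of matrices $A^{(j)}$, $A^{(j)\top}$, $P$ and diagonal matrices of local vectors, so $\|Q\|_F\prec1$. For $\xi=h^{(l)}$ only the first kind occurs, with $k\le l$. For $\xi=b^{(l)}$ the second kind has $k>l$. Thus $\nabla\xi$ is a sum of tensors $Q\otimes\xi'$ with $\xi'$ earlier in the order, and \eqref{eq:schur} completes the induction.

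(b) For a layer vector $\xi$, put $\Gamma_{ij}=\langle\xi_i,\xi_j\rangle$. Lemmas~\ref{lem:conc} and \ref{lem:local} give $|\Gamma_{ij}-\E\Gamma_{ij}|\prec m^{-1/2}$. Fix $i$, and let $\cI$ consist of the $m$ indices $j$ with largest $|\E\Gamma_{ij}|$. This set is $\cF$-measurable, so (a) gives $\sum_{j\in\cI}\Gamma_{ij}^2\prec1$. Hence $\sum_{j\in\cI}(\E\Gamma_{ij})^2\prec1$, and so $|\Gamma_{ij}|\prec m^{-1/2}$ for $j\notin\cI$. It follows that
\[
\sum_j\Gamma_{ij}^4\prec1+n/m^2\le2 .
\]
By H\"older's inequality, the Gram matrix of the fourfold products has absolute row sums $\prec1$.

(c) With at least two split pieces, $\|\cT_i\|^2\prec m^{-2}$, which suffices. With exactly one, some layer vector $\xi$ is a factor on the right. Then $\cT_i^\top\cT_i\preceq Y\,I\otimes\xi_i\xi_i^\top$ for all $i$, with $Y\prec1/m$, and (a) applies. For the last statement take $a_i=\sqrt{m/n}$.
\end{proof}

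\subsection{Averaging over the symmetries}

Write a term with $\iota$ input pieces as $\cT=\cT^\circ\otimes\hat x^{\otimes\iota}$. Then $\cT^\circ$ has parity $(-1)^{\iota+1}$ in $x$. Let $\Pi$ be the orthogonal projection onto $\mathfrak G$-invariant tensors. It acts trivially on input slots.

\begin{lemm}\label{lem:avg}
The tensor $\Pi\cT^\circ(x)$ is the expectation over probes of a sum of boundedly many tensors $\gamma(x)\,B$. Each $\gamma$ is a local scalar of parity $(-1)^{\iota+1}$. Each $B$ is deterministic and satisfies:
\begin{enumerate}
\item[(a)] $\|B\|_F\le C$, and $\|B\|_F\le Cm^{-1/2}$ if $\iota\le1$;
\item[(b)] $\|B\|\le Cm^{-(3-\chi)/2}$ in every flattening, where $\chi\in\{0,1,2\}$ is the number of sides that contain an input piece.
\end{enumerate}
\end{lemm}
\begin{proof}
\emph{Expansion.} Consider partitions $\pi$ of the hidden slots in which each block lies in one level, and blocks of levels below $L$ have even size. Let $I_\pi$ be the indicator that two slots of the same level have equal indices exactly when they share a block. These tensors form an orthogonal basis of the invariants, and $\|I_\pi\|_F^2\asymp m^{|\pi|}$. Let $\Delta_\pi$ be the indicator that indices are constant on blocks. By inclusion--exclusion, $\Pi\cT^\circ$ is a linear combination, with bounded coefficients, of the tensors
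\[
\langle\Delta_{\pi'},\cT^\circ\rangle\,m^{-|\pi|}I_\pi,
\]
where $\pi'$ is obtained from $\pi$ by merging blocks within levels (possibly none).

Link two pieces if they have slots in a common block, and call the connected components \emph{clusters}. Let $q$ be the number of hidden pieces, and let $K(\pi')\le K(\pi)$ be the numbers of clusters. Then $m^{q/2}\langle\Delta_{\pi'},\cT^\circ\rangle$ is a product of $K(\pi')$ sums. Each runs over all indices of a connected graph with local vectors on its vertices and matrices $A^{(l)}$ or $P$ on its edges.

Choose a spanning tree of such a graph. For each remaining edge, detach one end to a new vertex, and multiply both that vertex and the old endpoint by the same new probe $g$. Since $\E g_jg_{j'}=\delta_{jj'}$, averaging over the probes restores the sum. The new graph is a tree, so its sum is $\one^\top u$ for a local vector $u$. Probes do not affect parity. This gives the representation, with $B$ a bounded multiple of
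\[
m^{K(\pi')-q/2-|\pi|}\,I_\pi .
\]

\emph{Powers of $m$.} Bound $K(\pi')$ by $K(\pi)$, and divide the exponent among the clusters of $\pi$. There is one exceptional kind of cluster, which consists of a single piece with one slot. Its block is a singleton and so has level $L$, which means that the piece is $b^{(L)}$. As $\one^\top b^{(L)}=0$, the contribution vanishes unless $\pi'$ merges this cluster with another. In that case $K(\pi')\le K(\pi)-1$, and we may give this cluster the exponent $-1$ in both counts below.

For (a), a cluster with $q'$ pieces and $s$ blocks has exponent $1-(q'+s)/2\le0$. This is at most $-1/2$ if $q'\ge2$. If $\iota\le1$, there is a hidden piece with one slot. Its cluster has $q'\ge2$ or is exceptional.

For (b), we have $0\le I_\pi\le\Delta_\pi$ entrywise. Hence $\|I_\pi\|\le\|\Delta_\pi\|$, which is a product of one factor $\sqrt m$ for each one-sided block. A cluster with $q'$ pieces, $s_1$ one-sided blocks and $s_2$ two-sided blocks thus has exponent
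\[
1-q'/2-s_1/2-s_2\le0 .
\]
If the cluster meets both sides, then $s_1/2+s_2\ge1$ and the exponent is at most $-q'/2$. If it is one-sided and contains a piece with one slot, the exponent is at most $-1/2$, as in (a).

By Lemma~\ref{lem:pieces} we can select three pieces: either two split pieces and a one-slot piece, or one split piece and a one-slot piece on each side. At least $3-\chi$ of them are hidden. A one-sided cluster contains at most one of them. Each selected hidden piece therefore lowers the total exponent by at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:J}}

Let $J_k=[\nabla^kf_i(\theta)]$. We prove $\|J_k\|\prec1$ by downward induction from $k=4L$. At that order every term has four layer vectors as factors, so the bound follows from Lemma~\ref{lem:gram}(b), Lemma~\ref{lem:pieces} and \eqref{eq:schur}.

Let $k<4L$. As a function of $\theta$, the matrix $J_k$ has variances $\|J_{k+1}\|^2$ and $\|\sum_iM_i^\top M_i\|$, where $M_i$ is $\nabla^{k+1}f_i$ flattened with one direction on the left. Both are $\prec1$, by induction and Lemma~\ref{lem:gram}(c). By Lemma~\ref{lem:conc}, it remains to bound $\E J_k$.

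The tensor $\E\nabla^kf_i$ is invariant, so it equals $\E\,\Pi\nabla^kf_i$. By Lemma~\ref{lem:avg}, it suffices to show that $\|B\|_F\,\|[\gamma(x_i)\hat x_i^{\otimes\iota}]\|\prec1$. Decompose $\gamma$ by Lemma~\ref{lem:static}.
\begin{itemize}
\item If $\iota=0$, then $\bar\gamma=0$ and $\|B\|_F\|\tilde\gamma\|\prec1$.
\item If $\iota\ge1$, the part with $\tilde\gamma$ is $\prec1$ by Lemma~\ref{lem:data}(b) and \eqref{eq:schur}.
\item The part with $\bar\gamma$ occurs only for odd $\iota$. For $\iota=1$ it is $\prec m^{-1/2}\|Z\|\prec1$. For $\iota\ge3$ use Lemma~\ref{lem:data}(d).
\end{itemize}
Thus $\|J(\theta)\|\prec1$.

Next put $M(s)=J(\theta+sU)$ for $s\in[0,1]$. Each $\theta+sU$ is admissible, so $\|M(s)\|\prec1$. The $s$-derivatives of the layer vectors are $m^{-1/2}$ times sums of local vectors built from $\theta+sU$ and $U$. By Lemma~\ref{lem:local}, each row of $M^{(k)}(s)$ has norm $\prec1$. So $\|M^{(k)}(s)\|\prec m$ for each fixed $k$.

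Take a difference formula for the first derivative that is exact on polynomials of degree below $k$. Taylor's theorem then gives, for $k\tau\le1$,
\[
\|M'(0)\|\le C_k\Big(\tau^{-1}\max_{0\le j<k}\|M(j\tau)\|+\tau^{k-2}\int_0^{k\tau}\|M^{(k)}(s)\|\,ds\Big).
\]
With $\tau=m^{-\zeta}$ and $k\ge1+1/\zeta$, this is $\prec m^\zeta$. As $\zeta$ is arbitrary, $\|\partial_UJ(\theta)\|\prec1$. \qed

\subsection{Proof of Theorem~\ref{th:H}}

Recall that $\sqrt n\le\eps m$. We prove that all flattenings of $H_k=\sum_ic_i\nabla^kf_i(\theta)$ have norm $\prec\nu$, by downward induction from $k=7L$ to $k=2$.

\emph{The top order.} Each term has at least seven one-slot pieces, so after transposing we may assume that four are on the left. Write $\cT_i=\Xi_i\otimes\cT_i'$, where $\Xi_i$ is the product of those four. By Lemma~\ref{lem:conc},
\[
|c_i|\prec|\E c_i|+1=:\eps\sqrt m\,a_i,
\]
and $a$ satisfies the hypotheses of Lemma~\ref{lem:gram}. By \eqref{eq:cs} and parts (b) and (c) of that lemma,
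\[
\Big\|\sum_ic_i\cT_i\Big\|\le\|[\Xi_i]\|\,\Big\|\sum_ic_i^2\cT_i'^\top\cT'_i\Big\|^{1/2}\prec\eps .
\]

\emph{Fluctuations.} For $k<7L$, regard a flattening of $H_k$ as a function of $(\theta,c)$. The derivatives in $\theta$ contribute to $v$ the norms of two flattenings of $H_{k+1}$. The derivatives in $c$ contribute $\prec\sqrt n/m\le\eps$, by Lemma~\ref{lem:gram}(c) applied to the flattening and to its transpose. Lemma~\ref{lem:conc} gives $\|H_k-\E H_k\|\prec\nu$.

\emph{The mean.} Since $c$ is invariant, $\E H_k=\E\sum_ic_i\Pi\nabla^kf_i$. Consider a term with $\iota_1$ input pieces on the left and $\iota_2$ on the right. By Lemma~\ref{lem:avg}(b), it suffices to prove
\begin{equation}\label{eq:goal}
\Big\|\sum_ic_i\gamma(x_i)\,\hat x_i^{\otimes\iota_1}(\hat x_i^{\otimes\iota_2})^\top\Big\|\prec\nu\,m^{(3-\chi)/2}.
\end{equation}
Lemma~\ref{lem:data}(b), Lemma~\ref{lem:static} and \eqref{eq:schur} give
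\begin{equation}\label{eq:sides}
\|[c_i\hat x_i^{\otimes j}]\|\prec\begin{cases}\eps m,&j=0,\\ \eps\sqrt m,&j\ge1,\end{cases}
\qquad
\|[\tilde\gamma_i\hat x_i^{\otimes j}]\|\prec\begin{cases}\sqrt m,&j=0,\\ 1,&j\ge1.\end{cases}
\end{equation}
Multiplying these proves \eqref{eq:goal} for the part with $\tilde\gamma$. For the part with $\bar\gamma$, the sum $\iota_1+\iota_2$ is odd, and we may assume $\iota_1<\iota_2$. There are three cases.
\begin{itemize}
\item If $(\iota_1,\iota_2)=(0,1)$, use the hypothesis $\|Z^\top c\|\prec\nu m$.
\item If $(\iota_1,\iota_2)=(1,2)$, write $\hat x_i^{\otimes2}=(\hat x_i^{\otimes2}-I/d)+I/d$. The first part contributes $\prec\eps\sqrt m$, by \eqref{eq:sides} and Lemma~\ref{lem:data}(c). The second contributes $\|Z^\top c\|/\sqrt d\prec\nu\sqrt m$.
\item If $\iota_2\ge3$, use the first bound in \eqref{eq:sides} and Lemma~\ref{lem:data}(d).
\end{itemize}
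This proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Proposition~\ref{pr:K}}

All quantities here are evaluated at $\theta_0$. We have $\lambda=\sum_l\E\|b^{(l)}\|^2\|h^{(l-1)}\|^2\le C$, since the $\|A^{(l)}\|$ have bounded moments. By the law of large numbers, applied one layer at a time, $\|h^{(L-1)}\|^2$ tends in probability to some $q>0$. Likewise $\|b^{(L)}\|^2$ tends to the variance of $\phi'(z)$ for $z\sim\mathcal N(0,\sigma_0^2q)$. This variance is positive because $\phi'$ is continuous and not constant. Hence $\lambda$ is bounded below.

\emph{Fluctuations.} Let $K=JJ^\top$ and $H_u=\sum_iu_i\nabla^2f_i$. For unit $u$,
\[
\sum_a\|\partial_aK\,u\|^2\le2\sum_i\|\nabla^2f_i\,J^\top u\|^2+2\|H_uJ^\top\|_F^2 .
\]
The first sum is $\prec\eps^2$ uniformly in $u$, by Lemma~\ref{lem:gram}(c) and Theorem~\ref{th:J}. For the second, take an independent $g\sim\mathcal N(0,I_n)$ and note that
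\[
\sup_{\|u\|=1}\|H_uJ^\top\|_F^2=\sup_{\|u\|=1}\E_g\|H_uJ^\top g\|^2\le\E_g\|\partial_{J^\top g}J\|^2 .
\]
Adjoin $g$ to $\cF$. It satisfies the hypotheses of Theorem~\ref{th:H} with $\nu=\eps$, because $\|Z^\top g\|\prec\sqrt n$. Thus $\|\D(J^\top g)\|=\|H_g\|\prec\eps$, and $J^\top g/\eps$ is admissible. Theorem~\ref{th:J} bounds the last display by $\prec\eps^2$. Lemma~\ref{lem:conc} now gives $\|K-\E K\|\prec\eps$.

\emph{The mean.} The mean kernel is continuous, rotation invariant, positive semidefinite, and odd in each argument. By Schoenberg's theorem \cite{Sch},
\[
\E K_{ij}=\sum_{k\text{ odd}}a_kQ_k(G_{ij}),\qquad a_k\ge0,\qquad\sum_ka_k=\lambda .
\]
Here $Q_k$ is the Gegenbauer polynomial normalized by $Q_k(1)=1$, and each $Q_k$ is a positive semidefinite kernel. The $a_k$ do not depend on $n$.

We have $\E K\succeq a_1G$ and $\|G\|\ge n/d$. Applying Theorem~\ref{th:J} to $m^2$ samples therefore shows that $a_1\prec1/m$. For the given $n$, this yields $\|a_1(G-I)\|\prec n/m^2$.

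Next, $Q_3(t)=((d+2)t^3-3t)/(d-1)$. So Lemma~\ref{lem:data} gives $\|(Q_3(G_{ij}))-I\|\prec n/m^2$.

Finally, Laplace's formula states that $Q_k(t)=\E_\omega(t+\mathrm i\sqrt{1-t^2}\,\omega)^k$, where $\omega$ is a coordinate of a uniform point on the unit sphere in $\R^{d-1}$. It gives $|Q_k(t)|\le C(|t|^5+d^{-5/2})$ for all $k\ge5$. Since $|G_{ij}|\prec m^{-1/2}$ for $i\ne j$, these degrees contribute an off-diagonal matrix of norm $\prec nm^{-5/2}$. Altogether $\|\E K-\lambda I\|\prec\eps^2$. \qed

\section{Convergence of Gradient Descent}\label{app:B}

\subsection{The residual recursion}

Define $S=I-\eta(\lambda I+ZZ^\top)$ and
\[
U(\theta,r)=J(\theta)^\top r,\qquad R(\theta,r)=\lambda I-\int_0^1J(\theta-s\eta U)\,ds\ J(\theta)^\top,\qquad e(\theta,r)=R(\theta,r)\,r .
\]
Equivalently, $e=\lambda r+\eta^{-1}(F(\theta-\eta U)-F(\theta))$. Then \eqref{eq:gd} gives
\begin{equation}\label{eq:rec}
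\theta_{t+1}=\theta_t-\eta U(\theta_t,r_t),\qquad r_{t+1}=Sr_t+\eta\,e(\theta_t,r_t),\qquad r_0=-y .
\end{equation}
With $H=\sum_ir_i\nabla^2f_i(\theta)$ and $\theta^+=\theta-\eta U$, we have $\partial_\theta U=H$, $\partial_rU=J(\theta)^\top$, and
\begin{equation}\label{eq:de}
\partial_re=\lambda I-J(\theta^+)J(\theta)^\top,\qquad \partial_\theta e=-\int_0^1\partial_UJ(\theta-s\eta U)\,ds-J(\theta^+)H .
\end{equation}

Choose $C_1\ge1$ so that $J$, $R$ and the first derivatives of $U$ and $e$ are $m^{C_1-1}$-Lipschitz on $\{\|\theta\|,\|r\|\le2m^2\}$. Put
\[
T=\Big\lceil\frac{2(C_1+2)\log m}{\eta\lambda}\Big\rceil,\qquad\kappa_t=1+(\eta(t+1))^{-1/2}.
\]
Then $T\le m^C$, $\eta\kappa_t\le2$ and $\sum_{t\le T}\eta\kappa_t\le C\log m$.

\begin{lemm}\label{lem:S}
On the event of Lemma~\ref{lem:data}(a), for large $m$, we have $0\preceq S\preceq(1-\eta\lambda)I$ and $\|Z^\top S^t\|\le\kappa_t$. Moreover, for all $u\in\R^n$,
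\[
\|S^tu\|_\infty\le\|u\|_\infty+\frac dn\|ZZ^\top u\|_\infty+C\eps\sqrt{\frac dn}\,\|u\|\le\|u\|_\infty+C\sqrt{\frac dn}\,\|u\| .
\]
\end{lemm}
\begin{proof}
The eigenvalues $s$ of $Z^\top Z$ equal $(n/d)(1+O(\eps))$, and $\eta\lambda=O(\eps^2)$. This gives the first claim. The second follows from $\eta s(1-\eta s)^{2t}\le1/(t+1)$.

For the third, write $S^t=(1-\eta\lambda)^tI+Z\psi(Z^\top Z)Z^\top$, where
\[
\psi(s)=\frac{(1-\eta\lambda-\eta s)^t-(1-\eta\lambda)^t}s .
\]
On the relevant interval, $|\psi(s)|\le1/s$ and $|\psi'(s)|\le2/s^2$. Hence $\|\psi(Z^\top Z)-\psi(n/d)I\|\le C\eps d/n$. The rows of $Z$ are unit vectors and $\|Z\|\le C\sqrt{n/d}$, so both inequalities follow.
\end{proof}

Outside that event we set $S=0$ in the construction below, so that all paths are tame.

\subsection{An iteration on paths}

Call a sequence $(\vartheta_t,\rho_t)_{t\le T}$ a \emph{good path} if the following hold uniformly in $t$. The parameter $(\vartheta_t-\theta_0)/\eps$ is admissible, the vector $\rho_t\in\R^n$ is tame and invariant, and
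\[
\|\D\rho_t\|\prec\eps,\qquad\|\rho_t\|\prec\sqrt n,\qquad\|\rho_t\|_\infty\prec\eps\sqrt m,\qquad\|Z^\top\rho_t\|\prec\kappa_t\eps m .
\]
Convex combinations of good paths are good. A subscript $t$ on $U,R,e,H$ denotes evaluation at $(\vartheta_t,\rho_t)$.

\begin{lemm}\label{lem:step}
Along a good path, $U_t/(\kappa_t\eps)$ is admissible, and
\begin{gather*}
\|J(\vartheta_t)-J(\theta_0)\|+\|R_t\|+\|\partial_re_t\|\prec\eps,\qquad\|H_t\|+\|\partial_\theta e_t\|\prec\kappa_t\eps,\\
\|e_t\|\prec\eps\sqrt n,\qquad\|e_t\|_\infty\prec\kappa_t\eps\sqrt m .
\end{gather*}
\end{lemm}
\begin{proof}
Integrating Theorem~\ref{th:J} along a segment shows that
\begin{equation}\label{eq:stable}
\|J(\vartheta)-J(\theta_0)\|\prec\eps\quad\text{whenever $(\vartheta-\theta_0)/\eps$ is admissible.}
\end{equation}
Theorem~\ref{th:H} gives $\|H_t\|\prec\kappa_t\eps$. Therefore $\D U_t=H_t\D\vartheta_t+J(\vartheta_t)^\top\D\rho_t$ has norm $\prec\kappa_t\eps$. As $U_t$ is tame and commutes with $\mathfrak G$, the first claim follows.

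Since $\eta\kappa_t\le2$, \eqref{eq:stable} applies to every point $\vartheta_t-s\eta U_t$ with $s\in[0,1]$. Together with Proposition~\ref{pr:K}, this bounds $R_t$, $\partial_re_t$ and $\|e_t\|$. The bound on $\partial_\theta e_t$ follows from \eqref{eq:de} and Theorem~\ref{th:J}.

Finally, Lemma~\ref{lem:local} gives $\|U_t^{(l)}\|\prec\kappa_t\eps\sqrt m$. At each point $\vartheta_t-s\eta U_t$ we thus have
\[
|\langle\nabla f_i,U_t\rangle|\le\sum_l\|b^{(l)}_i\|\,\|U_t^{(l)}\|\,\|h_i^{(l-1)}\|\prec\kappa_t\eps\sqrt m .
\]
With the bound on $\|\rho_t\|_\infty$, this bounds $\|e_t\|_\infty$.
\end{proof}

Define a map $\Psi$ on paths by
\[
\vartheta'_t=\theta_0-\eta\sum_{s<t}U_s,\qquad\rho'_t=-S^ty+\eta\sum_{s<t}S^{t-1-s}e_s .
\]

\begin{lemm}\label{lem:picard}
The map $\Psi$ takes good paths to good paths. For two good paths, it multiplies the distance $\sqrt\eps\max_t\|\vartheta_t-\tilde\vartheta_t\|+\max_t\|\rho_t-\tilde\rho_t\|$ by a factor $\prec\sqrt\eps$.
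\end{lemm}
\begin{proof}
Tameness and the symmetries are preserved. We use Lemmas~\ref{lem:S} and \ref{lem:step} and the bound $\sum_t\eta\kappa_t\prec1$.

The parameter $(\vartheta'_t-\theta_0)/\eps=-\sum_{s<t}\eta\kappa_s\cdot U_s/(\kappa_s\eps)$ is admissible. The chain rule gives $\|\D e_s\|\prec\kappa_s\eps$. As $S$ and $y$ do not depend on $\theta_0$, we get $\|\D\rho'_t\|\prec\eps$. Next, $\|\rho'_t\|\prec\sqrt n$, and
\[
\|Z^\top\rho'_t\|\le\kappa_t\|y\|+\sum_{s<t}\eta\kappa_{t-1-s}\|e_s\|\prec\kappa_t\sqrt n\le\kappa_t\eps m .
\]
Assumption~\ref{a:y} says that $\frac dn\|ZZ^\top y\|_\infty\prec\eps\sqrt m$, so $\|S^ty\|_\infty\prec\eps\sqrt m$. Also
\[
\|S^{t-1-s}e_s\|_\infty\le\|e_s\|_\infty+C\sqrt{d/n}\,\|e_s\|\prec\kappa_s\eps\sqrt m .
\]
Summing gives $\|\rho'_t\|_\infty\prec\eps\sqrt m$. So the new path is good.

For the second claim, let $\beta_1$ and $\beta_2$ be the two maxima. Integrate the derivatives of $U$ and $e$ along the convex combinations of the two paths, all of which are good. The new maxima satisfy $\beta_1'\prec\eps\beta_1+\beta_2$ and $\beta_2'\prec\eps(\beta_1+\beta_2)$. Hence
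\[
\sqrt\eps\,\beta'_1+\beta'_2\prec\sqrt\eps\,(\sqrt\eps\,\beta_1+\beta_2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The constant path $(\theta_0,0)$ is good. Fix a constant $N_1$, and apply $\Psi$ a sufficiently large number of times, depending only on $N_1$ and $\delta$. By Lemma~\ref{lem:picard}, we obtain a good path $(\vartheta_t,\rho_t)$ that starts at $(\theta_0,-y)$ and whose entries differ from those of its image under $\Psi$ by $\prec m^{-N_1-1}$.

With probability at least $1-m^{-N}$, Lemma~\ref{lem:S} applies and the following hold for all $t\le T$.
\begin{itemize}
\item The path satisfies \eqref{eq:rec} with error at most $m^{-N_1}$ per step.
\item We have $\|\vartheta_t\|,\|\rho_t\|\le m^2$. By Lemma~\ref{lem:local}, each layer of $\vartheta_t-\theta_0$ has spectral norm at most $\frac12m^{1/2-\delta+\zeta}$.
\item On the Euclidean ball $\mathcal B_t$ of radius $m^{-C_1}$ around $(\vartheta_t,\rho_t)$, we have $\|R\|\le\lambda/2$ and $\|J\|\le C$, and the derivatives of $U$ and $e$ have norm at most $C\kappa_t$.
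\end{itemize}
The last item follows from Lemma~\ref{lem:step}, Proposition~\ref{pr:K} and the choice of $C_1$. For large $m$, its constant $C$ does not depend on $N_1$.

\emph{Times up to $T$.} The one-step map in \eqref{eq:rec} is $(1+C\eta\kappa_t)$-Lipschitz on $\mathcal B_t$. As long as the GD iterates $(\theta_t,r_t)$ have remained in these balls, their distance from the path is therefore at most
\[
Tm^{-N_1}\exp\Big(C\sum_{t\le T}\eta\kappa_t\Big)\le m^{C_2-N_1},
\]
where $C_2$ is independent of $N_1$. Choose $N_1=C_1+C_2+1$. By induction, the distance is at most $m^{-C_1-1}$ for all $t\le T$. In particular,
\begin{equation}\label{eq:decay}
\|r_{t+1}\|\le\big(\|S\|+\eta\|R(\theta_t,r_t)\|\big)\|r_t\|\le(1-\eta\lambda/2)\|r_t\| .
\end{equation}
By the choice of $T$, this gives $\|r_T\|\le m^{-C_1-1}$.

\emph{Later times.} As long as the iterates remain in $\mathcal B_T$, \eqref{eq:decay} continues to hold, and
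\[
\|\theta_{t+1}-\theta_T\|\le C\eta\sum_{s=T}^t\|r_s\|\le\frac{2C}\lambda\,m^{-C_1-1}.
\]
For large $m$ they therefore never leave $\mathcal B_T$. This proves (i) and (ii).

\emph{The limit.} The residuals are summable, so $(\theta_t,w_t)$ converges to a point with zero residual. By \eqref{eq:stable} and the choice of $C_1$, the average of $J$ over the segment from $\theta_0$ to $\theta_\infty$ has norm at most $C$. Hence
\[
\|y-Zw_\infty\|=\|F(\theta_\infty)-F(\theta_0)\|\le C\|\theta_\infty-\theta_0\|,
\]
which proves (iii). \qed

\end{document}
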